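# A rounding proof of Γ-convergence for the Ginzburg–Landau relaxation of modularity

Claude

*Autonomous unpublished manuscript*

**Keywords:** modularity; Ginzburg–Landau functional; Γ-convergence; signless total variation; rounding

**2020 Mathematics Subject Classification:** 49J45 (Primary); 62H30, 91D30 (Secondary)

## Abstract

Modularity maximisation can be relaxed to the minimisation of a graph Ginzburg–Landau functional. Li, Van Gennip and John [10] justified one such relaxation by proving equicoercivity and Γ-convergence to a sum of total variation and signless total variation. We deduce their theorem from one inequality: the multiple-well potential is at least one eighth of the squared distance to the nearest well. Compactness then follows from the pigeonhole principle, and the same step gives the lower bound. The proof needs no result from the theory of Γ-convergence, no Bolzano–Weierstraß theorem and no continuity of the potential. The inequality also yields an explicit bound on the modularity that is lost by thresholding a minimiser of the relaxed problem.

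## 1. Introduction

Many networks consist of groups of nodes that are densely linked internally and sparsely linked to each other. The modularity of Newman and Girvan [12] scores a proposed division into such communities against a null model. Since maximising it is NP-hard [4], one often replaces the finite set of partitions by a vector space and adds a potential that penalises departures from that set. Bertozzi and Flenner [2] introduced graph Ginzburg–Landau (GL) functionals of this kind for binary classification, and Garcia-Cardona *et al.* [7] treated several classes by means of a multiple-well potential. Hu *et al.* [8] and Boyd *et al.* [3] applied the idea to modularity, and Keetch and Van Gennip [9] used a signless variant for maximum cuts.

Li *et al.* [10] express modularity through the total variation on the observed graph and the signless total variation on the null model. Their main theorem [10, Theorem 4.1] states that the associated GL functionals are equicoercive and Γ-converge to this expression. Two routes to such a result are known to us.

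The first, taken in [10], is that of Van Gennip and Bertozzi [13, Section 3.1]. One computes the Γ-limit of the potential term by a case distinction, and then invokes the stability of Γ-limits under continuous perturbations. For compactness, one shows that the potential is coercive, extracts a subsequence by the Bolzano–Weierstraß theorem, and checks that its limit is a partition.

The second route is shorter. The functionals are continuous and increase as $\varepsilon\downarrow0$, so they Γ-converge to their pointwise supremum; see Dal Maso [5, Chapter 5], and Attouch and Wets [1] for this notion of convergence in nonlinear optimisation. This route rests on the convergence theorem for monotone families and on the continuity and zero set of the potential. Compactness again requires a separate argument, based on coercivity and Bolzano–Weierstraß.

Both routes start from a limit point and then show that it is a partition. We instead round every term of the sequence to a partition first. Some partition occurs infinitely often, and it is the required limit.

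The idea of comparing a penalty with the distance to a discrete set is not new. A polynomial lower bound near the wells is assumption $(W_1)$ in [13], where it is used for a different, discrete-to-continuum limit. Similar comparisons underlie exact penalty methods in integer programming; see Lucidi and Rinaldi [11]. Faccio *et al.* [6, Theorem 2.3] obtain an exact penalty result for graph segmentation after replacing the multiple-well potential by a concave one. Our observation is that the potential in [10] obeys a global bound of this type, by the triangle inequality alone, and that this bound settles both parts of the theorem at once.

### 1.1. Contributions

This paper contains:

- a self-contained proof of [10, Theorem 4.1], in which the only continuity used is that of a quadratic polynomial (Section 3);
- an explicit error estimate of order $\varepsilon$ for the relaxation (Section 4). The absence of an error estimate is pointed out in [10, footnote 17].

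The compactness statement in [10] is printed for sequences of partition matrices. We prove it for sequences of arbitrary real matrices, which is the form that is needed for the convergence of minimisers.

### 1.2. Paper outline

Section 2 defines the functionals, and Section 3 states and proves the theorem. Section 4, on which that proof does not depend, gives the error estimate. We conclude in Section 5.

## 2. Mathematical preliminaries

### 2.1. Graphs and partitions

Throughout, $V$ is a finite node set, $K\ge2$ is an integer and $\gamma>0$. The matrices $W=(\omega_{ij})$ and $P=(p_{ij})$ in $[0,\infty)^{|V|\times|V|}$ are symmetric. They hold the edge weights of the graph and of the null model. Nothing else is assumed about them in Section 3, so the alternative pair $(B_\gamma^+,B_\gamma^-)$ of [10, Remark 4.2] is covered too.

We write $U_{i*}$ for the $i$th row of $U\in\mathbb R^{|V|\times K}$, $\|\cdot\|_1$ for the 1-norm on $\mathbb R^K$, and $\|\cdot\|_{\rm Fr}$ for the Frobenius norm.

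For $k\in\{1,\dots,K\}$, the *well* $e^{(k)}\in\mathbb R^K$ has entry $1$ in position $k$ and $-1$ elsewhere. Distinct wells are at distance $4$ in the 1-norm. The finite set $Pt(K)$ of *partition matrices* consists of the matrices in $\mathbb R^{|V|\times K}$ whose rows are all wells. Such a matrix places node $i$ in community $k$ if its $i$th row is $e^{(k)}$.

### 2.2. The functionals

The following definitions are those of [10], with the dependence on $W$, $P$ and $\gamma$ suppressed. The combination $\frac12\mathcal{TV}_W+\frac\gamma2\mathcal{TV}^+_P$ of total variation and signless total variation is

$$
\mathcal Q_{\rm mul}(U):=\frac14\sum_{k=1}^K\sum_{i,j\in V}\Big[\omega_{ij}|U_{ik}-U_{jk}|+\gamma p_{ij}|U_{ik}+U_{jk}|\Big].
$$

Its quadratic counterpart and the multiple-well potential are

$$
\mathcal E(U):=\frac18\sum_{k=1}^K\sum_{i,j\in V}\Big[\omega_{ij}(U_{ik}-U_{jk})^2+\gamma p_{ij}(U_{ik}+U_{jk})^2\Big],
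\qquad
\Phi_{\rm mul}(w):=\frac12\prod_{k=1}^K\frac14\|w-e^{(k)}\|_1^2 .
$$

The GL functional with parameter $\varepsilon>0$ and its proposed limit are

$$
\mathcal F_\varepsilon(U):=\mathcal E(U)+\frac1\varepsilon\sum_{i\in V}\Phi_{\rm mul}(U_{i*}),
\qquad
\mathcal F_0(U):=\begin{cases}\mathcal Q_{\rm mul}(U),&\text{if }U\in Pt(K),\\+\infty,&\text{otherwise.}\end{cases}
$$

For a partition matrix the potential term vanishes, and each number $a=U_{ik}\pm U_{jk}$ lies in $\{-2,0,2\}$, so that $a^2=2|a|$. Hence, as noted in [10],

$$
\mathcal F_\varepsilon=\mathcal E=\mathcal F_0\quad\text{on }Pt(K). \tag{1}
$$

## 3. Γ-convergence and equicoercivity

For each $U\in\mathbb R^{|V|\times K}$, define its *rounding* $\widehat U\in Pt(K)$ by replacing every row by a nearest well in the 1-norm, with ties broken arbitrarily.

**Lemma 3.1.** *For all $U\in\mathbb R^{|V|\times K}$ and $i\in V$,*

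$$
\Phi_{\rm mul}(U_{i*})\ge\frac18\|U_{i*}-\widehat U_{i*}\|_1^2 .
$$

**Proof.** Distinct wells are at distance $4$, so at most one is at distance less than $2$ from $U_{i*}$. Every well other than the nearest one, $\widehat U_{i*}$, therefore contributes a factor $\frac14\|U_{i*}-e^{(k)}\|_1^2\ge1$ to the product. Dropping these factors gives the result. □

In the following theorem, part (a) contains the equicoercivity statement. Parts (b) and (c) are the two conditions that define Γ-convergence of $\mathcal F_\varepsilon$ to $\mathcal F_0$ as $\varepsilon\downarrow0$.

**Theorem 3.2** (Li *et al.* [10, Theorem 4.1])**.** *Let $(\varepsilon_n)\subset(0,\infty)$ converge to zero.*

*(a) If $(U_n)\subset\mathbb R^{|V|\times K}$ and $C\in\mathbb R$ satisfy $\mathcal F_{\varepsilon_n}(U_n)\le C$ for all $n$, then a subsequence of $(U_n)$ converges to some $R\in Pt(K)$ with $\mathcal F_0(R)\le C$.*

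*(b) If $U_n\to U$ in $\mathbb R^{|V|\times K}$, then $\mathcal F_0(U)\le\liminf_{n\to\infty}\mathcal F_{\varepsilon_n}(U_n)$.*

*(c) For every $U\in\mathbb R^{|V|\times K}$ there is a sequence $U_n\to U$ with $\limsup_{n\to\infty}\mathcal F_{\varepsilon_n}(U_n)\le\mathcal F_0(U)$.*

**Proof.** (a) Since $Pt(K)$ is finite, we may pass to a subsequence along which $\widehat U_n$ equals a fixed $R\in Pt(K)$. By Lemma 3.1 and $\mathcal E\ge0$,

$$
\|U_n-R\|_{\rm Fr}^2\le\sum_{i\in V}\|(U_n)_{i*}-R_{i*}\|_1^2\le8\varepsilon_n\mathcal F_{\varepsilon_n}(U_n)\le8C\varepsilon_n\to0 .
$$

As $\mathcal E$ is a polynomial and $\mathcal E\le\mathcal F_{\varepsilon_n}$, (1) gives $\mathcal F_0(R)=\mathcal E(R)=\lim_n\mathcal E(U_n)\le C$.

(b) We may assume that the lower limit is finite. Let $C$ be any larger real number, and apply (a) to the subsequence on which $\mathcal F_{\varepsilon_n}(U_n)\le C$. The resulting limit $R$ is $U$, so $\mathcal F_0(U)\le C$.

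(c) By (1), $\mathcal F_{\varepsilon}\le\mathcal F_0$ everywhere. As in [13, 10], take $U_n:=U$. □

**Remark 3.3.** The constant $\frac18$ in Lemma 3.1 is optimal for every $K$, since equality holds at the row $(-1,\dots,-1)$. The theorem also follows from a cruder bound. If $r$ is the distance from $w$ to the nearest well, bounding every factor by the smallest one gives $\Phi_{\rm mul}(w)\ge\frac12(r/2)^{2K}$. This holds whichever norm is used to define the potential and $r$, and it again forces $U_n\to R$ in part (a). The proof therefore also covers the 2-norm potential of [10, Appendix A].

## 4. An error estimate for modularity optimisation

Lemma 3.1 also controls the cost of rounding at fixed $\varepsilon$. We write

$$
(d_W)_i:=\sum_{j\in V}\omega_{ij},\qquad (d_P)_i:=\sum_{j\in V}p_{ij},\qquad d_i:=(d_W)_i+\gamma(d_P)_i .
$$

**Lemma 4.1.** *For all $\varepsilon>0$ and $U\in\mathbb R^{|V|\times K}$,*

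$$
\mathcal F_0(\widehat U)\le\mathcal F_\varepsilon(U)+2\varepsilon\sum_{i\in V}d_i^2 .
$$

**Proof.** Let $H:=U-\widehat U$ and $r_i:=\|H_{i*}\|_1$. If $|a|\le2$, then $(a+h)^2\ge a^2-4|h|$. We apply this to each square in $\mathcal E(U)$, with $a=\widehat U_{ik}\pm\widehat U_{jk}$ and $h=H_{ik}\pm H_{jk}$. By (1) and the symmetry of $W$ and $P$,

$$
\mathcal E(U)\ge\mathcal E(\widehat U)-\frac12\sum_{i,j\in V}(\omega_{ij}+\gamma p_{ij})(r_i+r_j)=\mathcal F_0(\widehat U)-\sum_{i\in V}d_ir_i .
$$

Lemma 3.1 and completion of the square now give

$$
\mathcal F_\varepsilon(U)-\mathcal F_0(\widehat U)\ge\sum_{i\in V}\Big(\frac{r_i^2}{8\varepsilon}-d_ir_i\Big)\ge-2\varepsilon\sum_{i\in V}d_i^2 .\qquad\square
$$

To translate this into modularity, set $\mathrm{vol}_W(V):=\sum_i(d_W)_i$ and $\mathrm{vol}_P(V):=\sum_i(d_P)_i$, and assume that $\mathrm{vol}_W(V)>0$. Given $R\in Pt(K)$, let $s_{ij}:=1$ if $R_{i*}=R_{j*}$ and $s_{ij}:=0$ otherwise. The partition encoded by $R$ has modularity

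$$
\mathcal Q_\gamma(R):=\frac1{\mathrm{vol}_W(V)}\sum_{i,j\in V}(\omega_{ij}-\gamma p_{ij})s_{ij}.
$$

We have $\|R_{i*}-R_{j*}\|_1=4-4s_{ij}$ and $\|R_{i*}+R_{j*}\|_1=2K-4+4s_{ij}$. Substituting these into $\mathcal Q_{\rm mul}$ recovers the identity [10, (27)]:

$$
\mathcal F_0(R)=\mathrm{vol}_W(V)\big(1-\mathcal Q_\gamma(R)\big)+\frac\gamma2(K-2)\,\mathrm{vol}_P(V). \tag{2}
$$

**Corollary 4.2.** *Let $\varepsilon>0$ and $\eta\ge0$, and suppose that $\mathcal F_\varepsilon(U)\le\inf\mathcal F_\varepsilon+\eta$. Then*

$$
\max_{R\in Pt(K)}\mathcal Q_\gamma(R)-\mathcal Q_\gamma(\widehat U)\le\frac{\eta+2\varepsilon\sum_{i\in V}d_i^2}{\mathrm{vol}_W(V)} .
$$

*If $U$ is a minimiser and $d_P=d_W$, as holds for the Newman–Girvan null model, then the left-hand side is at most $2(1+\gamma)^2\varepsilon\max_{i\in V}(d_W)_i$.*

**Proof.** For every $R\in Pt(K)$, (1) gives $\mathcal F_\varepsilon(U)\le\mathcal F_0(R)+\eta$. By Lemma 4.1,

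$$
\mathcal F_0(\widehat U)-\mathcal F_0(R)\le\eta+2\varepsilon\sum_{i\in V}d_i^2,
$$

and (2) yields the first claim. For the second, take $\eta=0$ and use $\sum_id_i^2\le(1+\gamma)^2\,\mathrm{vol}_W(V)\max_i(d_W)_i$. □

Modularity takes finitely many values on $Pt(K)$. Hence, for all sufficiently small $\varepsilon$, the rounding of any minimiser of $\mathcal F_\varepsilon$ maximises modularity among partitions with at most $K$ non-empty communities.

**Remark 4.3.** The threshold step of the Merriman–Bence–Osher (MBO) scheme in [10, Section 5.3] sends a row $w$ to a well $e^{(k)}$ for which $w_k$ is maximal. This is an admissible rounding, because

$$
\|w-e^{(k)}\|_1=\sum_{l=1}^K|w_l+1|+\big(|w_k-1|-|w_k+1|\big)
$$

and $t\mapsto|t-1|-|t+1|$ is non-increasing.

**Remark 4.4.** For $K=2$, let $(u,-u)$ be the matrix with columns $u$ and $-u$. The binary functional $f^\pm_{\varepsilon,\gamma}(u)$ of [10, Section 4.1], with potential $\frac14(t^2-1)^2$, equals $\mathcal F_{2\varepsilon}((u,-u))$. Lemma 4.1 thus applies to it as well, with error term $4\varepsilon\sum_id_i^2$.

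## 5. Conclusion and future research

A matrix of bounded GL energy lies within $O(\sqrt\varepsilon)$ of its rounding, and there are only finitely many roundings. These two facts give both the equicoercivity and the lower bound in the theorem of Li *et al.* The argument uses the product form of the potential, whereas the earlier routes apply to general continuous coercive potentials. In return it is quantitative: for degree-preserving null models, the bound on the modularity loss depends only on $\varepsilon$, $\gamma$ and the maximum degree.

Corollary 4.2 is informative only for matrices whose energy is close to the global infimum. It would be interesting to find classes of graphs on which comparable guarantees hold for the output of the MBO iteration.

## References

[1] Attouch, H. & Wets, R. J.-B. (1980) Approximation and convergence in nonlinear optimization. IIASA Working Paper WP-80-142.

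[2] Bertozzi, A. L. & Flenner, A. (2012) Diffuse interface models on graphs for classification of high dimensional data. *Multiscale Model. Simul.* **10**(3), 1090–1118.

[3] Boyd, Z. M., Bae, E., Tai, X.-C. & Bertozzi, A. L. (2018) Simplified energy landscape for modularity using total variation. *SIAM J. Appl. Math.* **78**(5), 2439–2464.

[4] Brandes, U., Delling, D., Gaertler, M., Görke, R., Hoefer, M., Nikoloski, Z. & Wagner, D. (2008) On modularity clustering. *IEEE Trans. Knowl. Data Eng.* **20**(2), 172–188.

[5] Dal Maso, G. (1993) *An Introduction to Γ-Convergence*. Birkhäuser, Boston.

[6] Faccio, C., Porcelli, M., Rinaldi, F. & Stoll, M. (2025) Fast and simple multiclass data segmentation: An eigendecomposition and projection-free approach. arXiv:2508.09738.

[7] Garcia-Cardona, C., Merkurjev, E., Bertozzi, A. L., Flenner, A. & Percus, A. G. (2014) Multiclass data segmentation using diffuse interface methods on graphs. *IEEE Trans. Pattern Anal. Mach. Intell.* **36**(8), 1600–1613.

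[8] Hu, H., Laurent, T., Porter, M. A. & Bertozzi, A. L. (2013) A method based on total variation for network modularity optimization using the MBO scheme. *SIAM J. Appl. Math.* **73**(6), 2224–2246.

[9] Keetch, B. & van Gennip, Y. (2019) A Max-Cut approximation using a graph based MBO scheme. *Discrete Contin. Dyn. Syst. Ser. B* **24**(11), 6091–6139.

[10] Li, Z., van Gennip, Y. & John, V. (2026) An MBO method for modularity optimisation based on total variation and signless total variation. *European J. Appl. Math.* **37**, 743–825.

[11] Lucidi, S. & Rinaldi, F. (2010) Exact penalty functions for nonlinear integer programming problems. *J. Optim. Theory Appl.* **145**(3), 479–488.

[12] Newman, M. E. J. & Girvan, M. (2004) Finding and evaluating community structure in networks. *Phys. Rev. E* **69**(2), 026113.

[13] van Gennip, Y. & Bertozzi, A. L. (2012) Γ-convergence of graph Ginzburg–Landau functionals. *Adv. Differential Equations* **17**(11–12), 1115–1180.
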